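\documentclass[journal,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gain}{\operatorname{Gain}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{Zero, Bounded, or Square Root: The Exploitability of Learning Managers in Repeated Games with Public Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a finite repeated game driven by i.i.d.\ random events with unknown positive probabilities. A manager observes the events and suggests actions, in order to maximize a concave function of time average utilities subject to coarse correlated (or correlated) equilibrium constraints. The players know the probabilities and the manager's algorithm. They learn about past slots through a public signal, and may ignore the manager on any slots they like. The paper determines how much they must be allowed to gain in $T$ slots, in the worst case over the probabilities. The best long run objective value with \emph{zero} gain is the optimum over equilibria that satisfy a relative entropy constraint. The best value with \emph{bounded} gain is the optimum under a weaker variance constraint. Any higher value forces a gain of order $\sqrt{T}$, and this order suffices to reach the optimal equilibrium. The results hold for every finite signal structure when the manager has $sT+o(T)$ private samples of the event, for any $s\geq0$. For $s=0$, no samples are needed under a connectivity condition that all full support signals satisfy. The results are asymptotic, and no convergence time is claimed.
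\end{abstract}

\section{Introduction}

Suppose that $N$ players meet on slots $t\in\{0,1,2,\ldots\}$. On each slot, nature draws an event vector $\omega(t)=(\omega_0(t),\ldots,\omega_N(t))$ from a distribution $\pi$. Player $i$ sees $\omega_i(t)$. A manager sees the whole vector and privately suggests an action to each player. The manager wants a fair vector of time average utilities, and needs the players to find its suggestions worth following. If $\pi$ is known, it computes an optimal coarse correlated equilibrium (CCE) and draws from it independently on every slot. Then no player ever has a reason to deviate, whatever she remembers.

Neely \cite{neely} formulates this problem and gives a drift-plus-penalty algorithm that does not need $\pi$. Its guarantee covers deviations to a fixed pure strategy. Section IV-E of \cite{neely} asks whether a player who knows the algorithm can do better. For that algorithm she can. In the static example of \cite[Section II-E]{neely}, with deterministic tie breaking, the suggestions form a predictable sequence. That game has integer utilities and no pure equilibrium, so one of the two players gains at least $T/2$ in $T$ slots by best responding.

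The question behind this one is whether \emph{any} manager that has to learn $\pi$ can be as safe from deviations as a manager that knows it. A learning manager has estimation errors, and a player who can reconstruct them can bet against them. The manager can try to hide its errors, but its own suggestions give information away. This paper shows that the answer is decided by a balance of information. Each slot brings the manager one new event and brings the players one public signal. The signal must not say more about $\pi$ than the event does.

\subsection{Contributions and related work}

Let $\mu$ be an equilibrium for $\pi$, viewed as a joint distribution of event and actions, and let $W\mu$ be the distribution of the public signal that it produces. Suppose the manager also receives private samples of the event at asymptotic rate $s\geq0$. The balance takes the following form, where $D$ is relative entropy. For every other event distribution $z$ there must be an equilibrium $\nu$ for $z$ with
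\begin{equation}\label{eq:intro}
D(W\mu\,\|\,W\nu)\leq(1+s)\,D(\pi\,\|\,z).
\end{equation}
Theorem \ref{thm:main} treats finite games with positive event probabilities and public signals, in which players may opt out slot by slot. It identifies three regimes.
\begin{itemize}
\item One manager is an \emph{exact} equilibrium on every slot, after every history, and for every distribution, and it converges to the best fairness allowed by \eqref{eq:intro}. No exact manager does better at any $\pi$.
\item If an arbitrarily small total gain is tolerated over the infinite horizon, then \eqref{eq:intro} is replaced by a local version of Cram\'er--Rao type.
\item Beyond the local constraint, the worst case gain jumps to order $\sqrt{T}$. Tolerating any intermediate growth rate buys no additional fairness.
\end{itemize}
No Slater condition is assumed. All three regimes occur in one two-player game as the signal quality varies. Theorem \ref{thm:free} removes the private samples at $s=0$ under a connectivity condition on the signal.

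The equilibrium notions come from \cite{moulin}\cite{aumann}\cite{bergemann}. With one strategic player, the correlated version is Bayesian persuasion \cite{kamenica}, and the closest earlier results are in that setting. Zu, Iyer, and Xu \cite{zu} learn an unknown prior with sender regret $O(\sqrt{T\log T})$, and are persuasive on all rounds with high probability. Their regret bound assumes that each action is optimal on a set of beliefs with nonempty interior, and that the prior is bounded below. Bernasconi et al.\ \cite{bernasconi} treat a receiver with a sequential decision problem. They prove an impossibility result for persuasiveness on all rounds, and obtain $\tilde O(\sqrt{T})$ regret for both sender and receiver under full feedback. Both papers evaluate incentives as if the receiver knew the scheme currently in use, so the sender's errors are not hidden. In contrast, the current paper decides for each game and each signal structure which level of gain is possible, including the level zero. It does not bound the regret of the manager.

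Several ideas are borrowed. Requiring equilibrium after every public history and for every value of an unknown parameter follows the ex-post equilibria of Fudenberg and Yamamoto \cite{fudenberg}. Entropy constraints for repeated games with \emph{known} distributions appear in \cite{ghn}\cite{gossner}, and the pattern of accumulating and spending secrets in blocks is that of Gossner and Tomala \cite{gossner}. Here private randomness is free, and the scarce resource is secret data about $\pi$. Hiding the current event among samples and solving the empirical problem is a device of Dughmi and Xu \cite{dughmi-xu}. Exact simulation from an unknown distribution is the subject of Bernoulli factories \cite{keane}\cite{morina}, which are used to obtain exact incentives in \cite{dhkn}. Mendo \cite{mendo} bounds their cost by the Cram\'er--Rao inequality. Conditioning on counts to remove an unknown parameter goes back at least to Elias \cite{elias}.

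\section{Games with public signals}

\subsection{The model}

The events $\omega(t)$ are i.i.d.\ on a known finite set $\Omega\subseteq\Omega_0\times\cdots\times\Omega_N$ with $|\Omega|\geq2$. Let $\cP$ be the set of probability mass functions that are positive on all of $\Omega$. Both $\pi$ and $z$ denote elements of $\cP$. Player $i$ has a finite action set $\cA_i$ and a utility $\hat u_i(\alpha,\omega)\in[0,u_i^{max}]$, where $\alpha\in\cA=\cA_1\times\cdots\times\cA_N$. The fairness function $\phi$ is continuous and concave on $\times_i[0,u_i^{max}]$.

On slot $t$ the manager suggests $\alpha(t)\in\cA$. A public signal $y(t)$ is then drawn from a finite set, with known probabilities $W(y|\omega(t),\alpha(t))$. What the players know about the past is the \emph{history} $H(t)=(y(0),\ldots,y(t-1))$. For example, the signal $y=(\omega_1,\ldots,\omega_N,\alpha)$ describes long-lived players who see everything after the slot except the manager's own event $\omega_0$. A noisy signal describes a stream of short-lived players who read a public record. As in \cite{neely}, a deviation does not change the behavior of anyone else. In particular, signals are generated from the suggestions.

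A \emph{manager} is a randomized algorithm that does not depend on the event distribution. On slot $t$ it knows $\omega(0),\ldots,\omega(t)$, its past suggestions, and $H(t)$. It may also read the first $m(t)$ terms of an independent i.i.d.\ sequence of \emph{private samples}, distributed like the events and never seen by the players. The schedule $m(t)$ is deterministic and nondecreasing, and is part of the design. The manager has \emph{rate $s$} if $\limsup_{t\to\infty}m(t)/t\leq s$. Rate $0$ corresponds to observing nature privately on a vanishing fraction of occasions.

Let $\overline u(T)$ be the vector of expected utilities, averaged over the first $T$ slots, when all players follow the suggestions. Define
\[ \Phi(\pi)=\liminf_{T\to\infty}\phi(\overline u(T)) \quad\mbox{under event distribution $\pi$}. \]

\subsection{The equilibrium cone}

For $\nu\in\mathbb{R}^{\Omega\times\cA}$, define the event marginal, the signal distribution, and the utilities by
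\[ \nu^\Omega_\omega=\sum_\alpha\nu(\omega,\alpha),\qquad (W\nu)_y=\sum_{\omega,\alpha}W(y|\omega,\alpha)\nu(\omega,\alpha),\qquad u_i(\nu)=\sum_{\omega,\alpha}\nu(\omega,\alpha)\hat u_i(\alpha,\omega). \]
The largest gain from deviating is
\begin{equation}\label{eq:G}
G(\nu)=\max_{i}\ \max_{\beta:\Omega_i\to\cA_i}\Big[\sum_{\omega,\alpha}\nu(\omega,\alpha)\big(\hat u_i((\beta(\omega_i),\alpha_{\overline i}),\omega)-\hat u_i(\alpha,\omega)\big)\Big]^+,
\end{equation}
where $\alpha_{\overline i}$ lists the actions of the other players. The function $G$ is convex and Lipschitz. Define the polyhedral cone $\cK=\{\nu\geq0:G(\nu)=0\}$ and its slices $\cK(z)=\{\nu\in\cK:\nu^\Omega=z\}$. By \cite[Lemma 4]{neely}, $\cK(z)$ is the set of CCE for $z$. For correlated equilibria, let $\beta$ in \eqref{eq:G} depend on $(\omega_i,\alpha_i)$. All lemmas and theorems below hold for both notions, with the same proofs.

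For a vector $p\geq0$ and a conditional mass function $x(\alpha|\omega)$, write $p\otimes x$ for the vector with entries $p_\omega x(\alpha|\omega)$. Fix a \emph{safe policy} $x^0$, meaning that each $x^0(\cdot|\omega)$ is an equilibrium of the game in which $\omega$ is commonly known. Mixed Nash equilibria provide one. Then
\[ \sigma(p):=p\otimes x^0\in\cK\quad\mbox{for all $p\geq0$}. \]

Given a manager, let $\mu_t^z$ be the conditional distribution of $(\omega(t),\alpha(t))$ given $H(t)$, when events have distribution $z$. Its event marginal is $z$. The histories of positive probability are the same for all $z\in\cP$. Define
\[ \Gain(T)=\sup_{z\in\cP}\ \sum_{t=0}^{T-1}\E_z[G(\mu_t^z)]. \]
Consider a player who knows $z$ and the algorithm, and who uses $H(t)$ to decide whether to participate on slot $t$. The sum above bounds her total expected gain, and some player can gain at least $1/N$ of it. A manager is \emph{exact} if $\Gain(T)=0$ for all $T$, that is, if $\mu_t^z\in\cK$ for all $z$, all $t$, and all histories. By convexity, such a manager is also an equilibrium for players who hold arbitrary, possibly different, priors on $\cP$.

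\subsection{Two information ratios}

For $\mu\in\cK(\pi)$, define the \emph{global ratio}
\[ R_0(\mu)=\sup_{z\in\cP,\,z\neq\pi}\ \min_{\nu\in\cK(z)}\frac{D(W\mu\|W\nu)}{D(\pi\|z)}. \]
A real function $f$ of the signal and a real function $\lambda$ of the event form a \emph{forced pair} if
\[ f\cdot W\nu=\lambda\cdot\nu^\Omega\quad\mbox{for all $\nu\in\cK$}. \]
Thus equilibrium forces $f(y)$ to be an unbiased estimator of the mean of $\lambda(\omega)$. Subtracting the same constant from $f$ and $\lambda$ gives another forced pair. The \emph{local ratio} $R_1(\mu)$ is the least $r\geq0$ such that
\begin{equation}\label{eq:R1}
\Var_\pi(\lambda)\leq r\Var_{W\mu}(f)\quad\mbox{for all forced pairs $(f,\lambda)$},
\end{equation}
and is infinite if there is no such $r$. For a fixed $s\geq0$ and $j\in\{0,1\}$, define
\[ \phi_j(\pi)=\max\{\phi(u(\mu)):\mu\in\cK(\pi),\ R_j(\mu)\leq1+s\},\qquad \phi^*(\pi)=\max_{\mu\in\cK(\pi)}\phi(u(\mu)). \]
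The value $\phi^*(\pi)$ is the optimum studied in \cite{neely}. For a mass function $q$, write $\norm{h}_q^2=\sum_{y:q_y>0}h_y^2/q_y$.

\begin{lem}\label{lem:basic}
Let $\pi\in\cP$ and $\mu,\mu'\in\cK(\pi)$.

(a) $R_1(\mu)\leq R_0(\mu)$. The maxima above exist, $\phi_0\leq\phi_1\leq\phi^*$, and $\phi_0,\phi_1$ are upper semicontinuous on $\cP$.

(b) $R_0$ is convex on $\cK(\pi)$, and $R_1((1-a)\mu+a\mu')\leq R_1(\mu)/(1-a)$ for $0\leq a<1$.

(c) Suppose $\mu$ is in the relative interior of $\cK$ and $R_1(\mu)<\infty$. There is a linear map $M:\mathbb{R}^\Omega\to\operatorname{span}\cK$ with $(Mh)^\Omega=h$, such that $\norm{WMh}_{W\mu}^2\leq R_1(\mu)\norm{h}_\pi^2$ whenever $\sum_\omega h_\omega=0$.
\end{lem}
\begin{IEEEproof} See Appendix A. \end{IEEEproof}

\subsection{The main result}

\begin{thm}\label{thm:main}
Fix a finite game, a signal structure $W$, a fairness function $\phi$, and a rate $s\geq0$.

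(a) There is an exact manager of rate $s$ with $\Phi(\pi)\geq\phi_0(\pi)$ for all $\pi\in\cP$. Conversely, suppose a manager of rate $s$ has $\Phi(\pi)>\phi_0(\pi)$ for one $\pi\in\cP$. Then there are $z\in\cP$ and $c>0$ such that, for infinitely many $t$, $G(\mu_t^z)\geq c$ after some history of positive probability.

(b) For every $\delta>0$ there is a manager of rate $s$ with $\Gain(T)\leq\delta$ for all $T$ and $\Phi(\pi)\geq\phi_1(\pi)$ for all $\pi\in\cP$. Conversely, if a manager of rate $s$ has $\Phi(\pi)>\phi_1(\pi)$ for one $\pi\in\cP$, then $\liminf_{T\to\infty}\Gain(T)/\sqrt{T}>0$.

(c) There is a manager without private samples that has $\Gain(T)=O(\sqrt{T})$ and $\Phi(\pi)\geq\phi^*(\pi)$ for all $\pi\in\cP$.
\end{thm}

Part (c) is a standard plug-in argument, included to show that the lower bound in (b) is tight. Section \ref{sec:converse} proves the converse statements. Sections \ref{sec:rules} and \ref{sec:manager} construct the managers.

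Two special cases are immediate. First, suppose $y=(\omega,\alpha)$ and $s=0$. The chain rule shows that $R_0(\pi\otimes x)\leq1$ if and only if $z\otimes x\in\cK$ for all $z$. Thus only safe policies can be implemented exactly. Second, suppose $\cK$ has nonempty interior, which is a Slater condition. Then a forced pair has $\E[f(y)|\omega,\alpha]=\lambda(\omega)$, so $R_1\leq1$ and $\phi_1=\phi^*$.

\subsection{A simple example}

Let $\omega\in\{0,1\}$ be seen only by the manager, with $\pi_1=1/4$. Player 1 either \emph{opens} or \emph{closes} a channel. Player 2 either \emph{shares} or makes a \emph{guess} of $\omega$. Player 1 earns $0$ if she opens and player 2 guesses, and earns $1$ otherwise. Player 2 earns $0$ on a closed channel. On an open channel she earns $1$ by sharing, $2$ by a correct guess, and $0$ by a wrong one. Let $\phi=u_1+u_2$. The signal equals $(\omega,\alpha)$ with probability $\rho>0$, and is blank otherwise.

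The CCE constraints say that an open channel is always shared, and that $\nu(0,\mathrm{open})=\nu(1,\mathrm{open})$. An optimal $\mu$ therefore has masses $\frac14,\frac14,\frac12$ on $(0,\mathrm{open})$, $(1,\mathrm{open})$, $(0,\mathrm{close})$. The action of player 2 on a closed channel affects neither ratio.

To find $R_1(\mu)$ it suffices to take $\lambda(\omega)=\omega$, which has variance $3/16$. The pair $(f,\lambda)$ is forced exactly when $\overline f=\E[f(y)|\omega,\alpha]$ equals $\omega$ on a closed channel and its two values on a shared open channel add to $1$. The least variance of such an $\overline f$ under $\mu$ is $1/16$. Also $\Var(f)\geq\Var(\overline f)/\rho$, with equality when $f(\mathrm{blank})$ is the mean. Hence $R_1(\mu)=3\rho$.

To find $R_0(\mu)$, let $a=\nu(0,\mathrm{open})=\nu(1,\mathrm{open})$. The best choice is $a=\min[z_1,z_0/2]$, and so
\[ R_0(\mu)=c^*\rho,\qquad c^*=\sup_{z\neq\pi}\frac{-\frac12\log\big(8a(z_0-a)\big)}{D(\pi\|z)}. \]
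Taking $z_1=1/3$ shows that $c^*>3.5$. Numerically, $c^*\approx3.635$. For $s=0$, the gain needed to reach the optimal fairness at $\pi$ is:
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$\rho\leq1/c^*\approx0.275$ & $1/c^*<\rho\leq1/3$ & $\rho>1/3$\\ \hline
zero & positive, but bounded and arbitrarily small & $\Theta(\sqrt{T})$\\ \hline
\end{tabular}
\end{center}
By Theorem \ref{thm:free} below, the same table holds with no private samples at all.

The global constraint also matters under a Slater condition. Take the judge and prosecutor game of \cite{kamenica}, with the same signal and with $\omega=1$ meaning guilt. The prosecutor's optimum has the same three masses, with conviction in place of opening. For $z_1<1/4$ the divergence ratio is the one above with $a=z_1$, and it increases to $3\rho$ as $z_1\uparrow1/4$. For $z_1>1/4$ it equals $\rho$. So optimal persuasion can be learned exactly if and only if $3\rho\leq1+s$.

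\section{Converse results}\label{sec:converse}

Fix a manager of rate $s$ and a distribution $\pi$. Throughout the paper, $c$ and $C$ denote positive constants that can change from line to line. Define $\overline\mu_T=\frac1T\sum_{t<T}\E_\pi[\mu_t^\pi]$, so that $\overline u(T)=u(\overline\mu_T)$. The history $H(T)$ is a randomized function of $T+m(T)$ independent draws. The chain rule and the data processing inequality give
\begin{equation}\label{eq:budget}
\sum_{t=0}^{T-1}\E_\pi\big[D(W\mu_t^\pi\|W\mu_t^z)\big]\leq(T+m(T))\,D(\pi\|z)\quad\mbox{for all $z\in\cP$}.
\end{equation}

\subsection{The global constraint}

\begin{IEEEproof}[Proof of the converse in Theorem \ref{thm:main}(a)]
Suppose there are no such $z$ and $c$. Then for each $z$, the maximum of $G(\mu_t^z)$ over histories tends to $0$. Let $\overline\mu_T\to\mu$ along a subsequence. Convexity of $G$ gives $\mu\in\cK(\pi)$. Fix $z$ and define $\overline\nu_T=\frac1T\sum_{t<T}\E_\pi[\mu_t^z]$. It has event marginal $z$, and $G(\overline\nu_T)\to0$. So a further subsequence converges to some $\nu\in\cK(z)$. Relative entropy is jointly convex and lower semicontinuous, so \eqref{eq:budget} gives $D(W\mu\|W\nu)\leq(1+s)D(\pi\|z)$. Thus $R_0(\mu)\leq1+s$, and $\Phi(\pi)\leq\phi(u(\mu))\leq\phi_0(\pi)$.
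\end{IEEEproof}

\subsection{The local constraint}

For mass functions $q,q'$ and a positive function $g$, Jensen's inequality gives $D(q\|q')\geq q\cdot\log g-\log(q'\cdot g)$. Taking $g=1-\epsilon f$ shows that, for small $\epsilon>0$,
\begin{equation}\label{eq:quad}
D(q\|q')\geq\epsilon f\cdot(q'-q)-\tfrac12\epsilon^2\,q\cdot f^2-C\epsilon^3,
\end{equation}
where $C$ depends only on $f$. For $r>0$ and a function $\lambda$, define the direction
\begin{equation}\label{eq:h}
h_\omega=\pi_\omega(\lambda_\omega-\pi\cdot\lambda)/r,\qquad\mbox{so that}\qquad \lambda\cdot h=r\norm{h}_\pi^2=\Var_\pi(\lambda)/r.
\end{equation}
Its entries add to zero, and $D(\pi\|\pi+\epsilon h)=\frac12\epsilon^2\norm{h}_\pi^2+O(\epsilon^3)$.

\begin{IEEEproof}[Proof of the converse in Theorem \ref{thm:main}(b)]
Suppose $\Gain(T)/\sqrt{T}\to0$ along a subsequence, and refine it so that $\overline\mu_T\to\mu$. Again $\mu\in\cK(\pi)$. It suffices to prove \eqref{eq:R1} for $r=1+s$. Fix a forced pair, shifted so that $f\cdot W\mu=0$. Let $\epsilon=T^{-1/2}$ and $z=\pi+\epsilon h$, with $h$ from \eqref{eq:h}.

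The linear function $e(\nu)=f\cdot W\nu-\lambda\cdot\nu^\Omega$ vanishes on $\cK$. Hoffman's bound \cite{hoffman} states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $|e(\nu)|\leq CG(\nu)$ for all $\nu\geq0$. Let $t$ be uniform on $\{0,\ldots,T-1\}$. Then $e(\mu_t^\pi)/\epsilon\to0$ in probability under $\pi$, and $e(\mu_t^z)/\epsilon\to0$ in probability under $z$. For any event $A$ determined by $(t,H(T))$, the Cauchy--Schwarz inequality gives
\[ Pr_\pi[A]^2\leq Pr_z[A]\Big(\sum_\omega\pi_\omega^2/z_\omega\Big)^{T+m(T)}\leq C\,Pr_z[A], \]
because the sum is $1+O(1/T)$. So the second convergence also holds under $\pi$. By \eqref{eq:quad},
\[ T\,D(W\mu_t^\pi\|W\mu_t^z)\geq\lambda\cdot h-\tfrac12(W\mu_t^\pi)\cdot f^2+\frac{e(\mu_t^z)-e(\mu_t^\pi)}{\epsilon}-C\epsilon. \]
The fraction is $o(1)$ on an event whose probability tends to $1$. Off that event, use that the left side is nonnegative and the first two terms on the right are bounded. Taking expectations and applying \eqref{eq:budget} gives, in the limit,
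\[ \tfrac12r\norm{h}_\pi^2\geq\lambda\cdot h-\tfrac12\Var_{W\mu}(f). \]
By \eqref{eq:h}, this is \eqref{eq:R1}.
\end{IEEEproof}

\section{Rules that leak little information}\label{sec:rules}

The construction has two parts. This section builds a one-slot rule that reads a large amount of secret data but reveals little of it. The next section recovers the unrevealed part for reuse. A design point $\pi\in\cP$ is fixed until Section \ref{sec:alg}. The actual distribution is an arbitrary $z\in\cP$.

\subsection{Sources and rules}

A \emph{source} is a random variable $\xi$ with finitely many values whose distribution under each $z\in\cP$ has the form
\[ Pr_z[\xi]\ \propto\ c(\xi)\prod_\omega z_\omega^{\kappa_\omega(\xi)}. \]
The weights $c(\xi)>0$ and the \emph{count vectors} $\kappa(\xi)$ do not depend on $z$. The count vectors have nonnegative integer entries and a common total. (These are essentially the ladders of \cite{morina}.) One sample of the event is a source. A tuple of independent sources is a source. So is a source conditioned on the output of a channel that does not depend on $z$.

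Since the total is fixed, one coordinate can be dropped, and count vectors are viewed in $\mathbb{Z}^\ell$ with $\ell=|\Omega|-1$. For $\theta\in\mathbb{R}^\ell$, let $\pi^\theta_\omega\propto\pi_\omega e^{\theta_\omega}$, with $\theta_\omega=0$ on the dropped coordinate. These distributions range over all of $\cP$. Under $\pi^\theta$, a source has its $\pi$-distribution tilted by $e^{\theta\cdot\kappa(\xi)}$. So the relative entropy of its $\pi$-distribution with respect to its $\pi^\theta$-distribution is
\[ \Lambda_\xi(\theta)=\log\E_\pi\big[e^{\theta\cdot(\kappa(\xi)-\E_\pi\kappa(\xi))}\big]. \]
For one sample, write $\Lambda(\theta)=D(\pi\|\pi^\theta)$. This function is convex, with zero gradient and positive definite Hessian at $0$. Since count vectors are bounded, every source satisfies
\begin{equation}\label{eq:growth}
\Lambda(\theta)\geq c\min[\norm\theta^2,\norm\theta],\qquad \Lambda_\xi(\theta)\leq C\min[\norm\theta^2,\norm\theta]\leq C'\Lambda(\theta).
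\end{equation}

A \emph{kit} is a source $\zeta$ that has a sample as an independent component. A \emph{rule} is a kit together with a conditional mass function $x(\alpha|\omega,\zeta)$. When the kit is independent of the current event, the rule produces the joint distribution
\[ \nu(z)(\omega,\alpha)=z_\omega\,\E_z[x(\alpha|\omega,\zeta)], \]
called its \emph{law}. The rule \emph{leaks at most $r$} if
\begin{equation}\label{eq:leak}
D(W\nu(\pi)\|W\nu(z))\leq rD(\pi\|z)\quad\mbox{for all $z\in\cP$}.
\end{equation}

\subsection{A rule that covers all equilibria}

Inequality \eqref{eq:leak} must hold even when $z$ makes some events extremely rare. The next rule handles such $z$.

\begin{lem}\label{lem:cover}
There is a rule whose law $\tau(z)$ lies in the relative interior of $\cK$, and satisfies $\tau(z)\geq c\nu$ entrywise for all $z\in\cP$ and $\nu\in\cK(z)$. Further, $R_0(\tau(\pi))<\infty$.
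\end{lem}

\begin{IEEEproof}
Let $g_1,\ldots,g_J$ generate the cone $\cK$, each with total mass $1$. Let $S_j$ be the support of $g_j^\Omega$, and let $w_j(z)=(\sum_{\omega\in S_j}1/z_\omega)^{-1}$. Let $\zeta_j$ take the value $\omega\in S_j$ with probability $w_j(z)/z_\omega$. This is a source, because the probability is proportional to $\prod_{\omega'\in S_j\setminus\{\omega\}}z_{\omega'}$. The kit consists of independent $\zeta_1,\ldots,\zeta_J$ and one sample.

The rule picks $j$ uniformly. If $\zeta_j$ equals the current event $\omega$, it suggests each $\alpha$ with probability $g_j(\omega,\alpha)$. With all remaining probability it uses $x^0$. Its law is
\[ \tau(z)=\frac1J\sum_jw_j(z)g_j+\sigma(p)\quad\mbox{for some $p\geq0$}. \]
Every generator has positive weight, so this is in the relative interior of $\cK$. Now let $\nu=\sum_ja_jg_j\in\cK(z)$ with $a_j\geq0$. Comparing marginals gives $a_j\leq C\min_{\omega\in S_j}z_\omega\leq C|\Omega|w_j(z)$. Hence $\tau(z)\geq c\nu$. Finally, data processing and \eqref{eq:growth} give $D(W\tau(\pi)\|W\tau(\pi^\theta))\leq\Lambda_\zeta(\theta)+\Lambda(\theta)\leq C\Lambda(\theta)$.
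\end{IEEEproof}

\subsection{From ratios to rules}

\begin{lem}\label{lem:rules}
Let $\mu\in\cK(\pi)$, $r>1$, and $\epsilon>0$.

(a) If $R_0(\mu)<r$, there is a rule that leaks at most $r$, with $\norm{\nu(\pi)-\mu}\leq\epsilon$ and $\nu(z)\in\cK$ for all $z\in\cP$.

(b) If $R_1(\mu)<r$, there are rules $x^p$ with a common kit, depending continuously on $p$ in a neighborhood of $\pi$, whose laws $\nu^p$ have the following properties. The rule $x^\pi$ leaks at most $r$ and $\norm{\nu^\pi(\pi)-\mu}\leq\epsilon$. For all such $p$ and all $z\in\cP$,
\begin{equation}\label{eq:cubic}
G(\nu^p(z))\leq C\norm{z-p}^3.
\end{equation}
\end{lem}

\begin{IEEEproof}
\emph{Step 1 (a selection that is affine near $\pi$).} Mix $\mu$ with a small weight on $\tau(\pi)$. By Lemmas \ref{lem:basic}(b) and \ref{lem:cover}, this keeps the strict inequality. So assume $\mu=\pi\otimes x^*$ is in the relative interior of $\cK$, and let $q=W\mu$. Every element of $\cK$ is then supported within the support of $\mu$, and so is every law constructed below. Choose $1<r_1<r_2<r$, with $r_1$ above the ratio in the hypothesis. In both cases $R_1(\mu)<r_1$.

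Take $M$ from Lemma \ref{lem:basic}(c). On a small enough closed ball $U\subset\cP$ centered at $\pi$, the function $F(p)=\mu+M(p-\pi)$ satisfies $F(p)\in\cK(p)$ and $F(p)\geq\frac12p\otimes x^*$. By a second order expansion, it also satisfies
\begin{equation}\label{eq:F}
D(q\|WF(p))\leq r_1D(\pi\|p).
\end{equation}
Extend $F$ to all mass functions $p\notin U$. In case (a), let $F(p)$ minimize $D(q\|W\nu)$ over $\nu\in\cK(p)$. In case (b), let $F(p)=p\otimes x^*$. Then \eqref{eq:F} holds on all of $\cP$, by the definition of $R_0$ in case (a) and by data processing in case (b). Continuity of $F$ is not needed.

\emph{Step 2 (an empirical rule).} This step uses the device of \cite{dughmi-xu}. Take a kit of $d-1$ samples, where $d\geq3$. Let $\hat p$ be the empirical distribution of these samples together with the current event $\omega$. Suggest $\alpha$ with probability $F(\hat p)(\omega,\alpha)/\hat p_\omega$. Given $\hat p$, the current event has distribution $\hat p$. So the law of this rule is $F_d(z)=\E_z[F(\hat p)]$.

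Let $U'$ be the ball with the same center as $U$ and half its radius. Then $F_d\to F$ in $C^2(U')$. Indeed, the affine part of $F$ is reproduced exactly, and the bounded remainder vanishes unless $\hat p\notin U$. For $z\in U'$ that event has probability at most $Ce^{-cd}$. The first two derivatives in $z$ of the probability of any sample sequence are at most $Cd^2$ times that probability.

Also, uniformly on each compact subset of $\cP$,
\begin{equation}\label{eq:compact}
D(q\|WF_d(z))\leq r_1D(\pi\|z)+o(1).
\end{equation}
To see this, let $A$ be the event $\norm{\hat p-z}\leq d^{-1/4}$, whose probability tends to $1$ uniformly. Then $F_d(z)\geq Pr_z[A]\,\E_z[F(\hat p)|A]$. Now apply convexity of $D(q\|\cdot)$ and \eqref{eq:F}.

\emph{Step 3 (control on all of $\cP$).} This step gives a sequence of rules whose laws $\nu_n$ converge to $F$ in $C^2(U')$ and satisfy
\begin{equation}\label{eq:global}
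D(q\|W\nu_n(z))\leq r_2D(\pi\|z)+o(1)\quad\mbox{uniformly on $\cP$}.
\end{equation}
The sets $\{z:D(\pi\|z)\leq L\}$ are compact subsets of $\cP$.

In case (a), mix two rules to get $\nu_n=(1-1/n)F_{d_n}+\tau/n$. This lies in $\cK$ for every $z$. Lemma \ref{lem:cover} gives $\nu_n\geq(c/n)F$. By \eqref{eq:F}, inequality \eqref{eq:global} holds with no error term when $D(\pi\|z)\geq\log(n/c)/(r_2-r_1)$. The remaining $z$ lie in a compact set that does not depend on $d_n$. Choose $d_n\geq n$ so that the error in \eqref{eq:compact} is at most $1/n$ on that set.

In case (b), the empirical rule is corrected. For $z\in U'$ define
\[ e_n(z)(\omega,\alpha)=\big(F(z)-F_n(z)\big)(\omega,\alpha)/z_\omega. \]
This function is smooth and tends to $0$ in $C^2(U')$. It sums to zero over $\alpha$ and vanishes off the support of $\mu$. Its second order Taylor polynomial at $p\in U'$, like every quadratic on the simplex, has a unique expression $\E_z[c_n^p(\zeta_1,\zeta_2)]$ with $c_n^p$ a symmetric function of two samples. The coefficients $c_n^p$ are linear in the polynomial. So they too sum to zero over $\alpha$ and vanish off the support of $\mu$. They are continuous in $p$ and tend to $0$ uniformly.

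Add $c_n^p$, evaluated at the first two samples of the kit, to the probabilities of the empirical rule with $d=n$. Those probabilities are at least $x^*/2$. So for large $n$ the result is a valid rule, and each probability changes by a factor $1+o(1)$. Call its law $\nu_n^p$, and let $\nu_n=\nu_n^\pi$. Then
\[ \nu_n(z)\geq(1-o(1))F_n(z)\geq\tfrac14z\otimes x^*. \]
The second bound and data processing give \eqref{eq:global} when $D(\pi\|z)\geq\log4/(r_2-1)$. The first bound and \eqref{eq:compact} give it elsewhere.

For fixed $n$, Taylor's theorem gives $\norm{\nu_n^p(z)-F(z)}\leq C\norm{z-p}^3$ for $z,p\in U'$. Since $F(z)\in\cK$ there, \eqref{eq:cubic} holds for $z\in U'$. Restrict $p$ to a smaller ball around $\pi$. Then \eqref{eq:cubic} also holds for $z\notin U'$, because $G$ is bounded on mass functions.

\emph{Step 4 (the leak).} Let $q_n(z)=W\nu_n(z)$. The function $rD(\pi\|z)-D(q_n(\pi)\|q_n(z))$ has zero value and gradient at $z=\pi$. It converges in $C^2(U')$ to a function whose Hessian at $\pi$ is the positive definite form $r\norm{h}_\pi^2-\norm{WMh}_q^2$ on zero-sum $h$. So it is nonnegative on a fixed ball around $\pi$ for all large $n$.

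Outside that ball, $D(\pi\|z)$ is bounded away from zero. Write $\mathrm{Ent}$ for entropy. One has $q_n(\pi)\to q$ and $q_n(\pi)\leq(1+o(1))q$ entrywise. Since $-\log q_n(z)\geq0$, inequality \eqref{eq:global} gives
\[ D(q_n(\pi)\|q_n(z))\leq(1+o(1))\big[\mathrm{Ent}(q)+D(q\|q_n(z))\big]-\mathrm{Ent}(q_n(\pi))\leq(r_2+o(1))D(\pi\|z)+o(1). \]
This is at most $rD(\pi\|z)$ for large $n$. Since $\nu_n(\pi)\to\mu$, any large $n$ proves the lemma.
\end{IEEEproof}

\section{The manager}\label{sec:manager}

\subsection{Recycling used kits}

After a kit is used, the public signal has changed its conditional distribution. The next lemma converts such data into kits that are exactly fresh under every $z$. The conversion is allowed to fail, and failure needs to be unlikely only under $\pi$.

\begin{lem}\label{lem:recycle}
Let $\xi_1,\ldots,\xi_J$ be sources, one of which is a single sample, and let $\zeta$ be a kit. Suppose $a_1,\ldots,a_J$ and $\eta$ are positive and
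\begin{equation}\label{eq:dominate}
\sum_ja_j\Lambda_{\xi_j}(\theta)\geq(1+\eta)\Lambda_\zeta(\theta)\quad\mbox{for all $\theta$}.
\end{equation}
For each $n$ there is a randomized map, not depending on $z$, with the following properties. Its input is $\lceil a_jn\rceil$ copies of each $\xi_j$, all independent. It either fails, or returns a label $v$ and values $\zeta^1,\ldots,\zeta^n$. Under every $z\in\cP$, given success and $v$, these values are independent copies of $\zeta$. Under $\pi$, the probability of failure tends to $0$ as $n\to\infty$.
\end{lem}
\begin{IEEEproof} See Appendix B. \end{IEEEproof}

\subsection{Frames}

A \emph{frame} is a manager for a fixed number of slots that uses only its own events and a bounded number of new private samples. For the analysis, a frame may \emph{announce} some of its internal variables. Its \emph{augmented history} consists of its signals and announcements so far. Since $G$ is convex, extra conditioning cannot decrease the expected value of $G$. So it suffices to bound gains given the augmented history, and nothing need actually be announced.

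\begin{lem}\label{lem:frame}
Suppose a rule with law $\nu$ leaks at most $r\geq1$, and let $\epsilon>0$. For arbitrarily large $T$ there is a frame of $T$ slots that uses at most $(r-1+\epsilon)T$ private samples, such that:

(a) The augmented history before each slot marks it as \emph{active} or \emph{safe}. Under every $z$, the conditional distribution of the event and the suggestions is $\nu(z)$ on an active slot and $\sigma(z)$ on a safe slot.

(b) Under $\pi$, all slots are active with probability at least $1-\epsilon$.
\end{lem}

\begin{IEEEproof}
Let $\zeta$ be the kit and $q=W\nu(\pi)$. For $q_y>0$, let $\xi_y$ be the source $(\zeta,\omega)$ conditioned on the signal $y$. The channel from $(\zeta,\omega)$ to $y$ does not depend on $z$. So the chain rule and \eqref{eq:leak} give
\[ \sum_yq_y\Lambda_{\xi_y}(\theta)=\Lambda_\zeta(\theta)+\Lambda(\theta)-D(q\|W\nu(\pi^\theta))\geq\Lambda_\zeta(\theta)-(r-1)\Lambda(\theta). \]
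The term $\Lambda(\theta)$ is the information brought by the current event. Let $a=r-1+\epsilon/2$. Adding $a\Lambda$ gives at least $\Lambda_\zeta+(\epsilon/2)\Lambda$, which is at least $(1+c)\Lambda_\zeta$ by \eqref{eq:growth}. Hence for small $\eta>0$,
\[ \sum_y(1-\eta)q_y\Lambda_{\xi_y}+a\Lambda\geq(1+\eta)\Lambda_\zeta. \]

The frame has $L$ rounds of $n$ slots. It first makes $n$ kits by rejection sampling. One attempt draws as many samples as the total count of $\zeta$, and computes their count vector $\kappa$. It returns each value $\zeta$ having $\kappa(\zeta)=\kappa$ with probability $c'c(\zeta)$ divided by the multinomial coefficient of $\kappa$, where $c'$ is a small constant. The frame announces which attempts succeed. Under every $z$, the successful attempts give independent kits. Under $\pi$, a supply of $Cn$ samples gives $n$ successes with probability tending to $1$.

In each round, the rule is applied once with each kit. At the end of the round, the frame selects for each $y$ the first $\lceil(1-\eta)q_yn\rceil$ pairs $(\zeta,\omega)$ that produced $y$. It applies Lemma \ref{lem:recycle} to these pairs and $\lceil an\rceil$ new samples, and announces the label or the failure. The output supplies the kits for the next round. If there are too few kits or pairs, or if the map fails, the frame uses $x^0$ on all remaining slots.

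Suppose that at the start of a round the kits are, given the augmented history, independent copies of $\zeta$. Earlier signals of the round are independent of an unused kit and the current event. So each slot has conditional distribution $\nu(z)$. Given all signals of the round, the pairs are independent, and a pair with signal $y$ is a copy of $\xi_y$. Lemma \ref{lem:recycle} then restores the supposition for the next round. Induction proves (a).

The frame uses at most $Cn+L\lceil an\rceil$ samples. Fix $L\geq4C/\epsilon$ and let $n$ be large. The sample bound holds with $T=Ln$. Part (b) follows from the law of large numbers, Lemma \ref{lem:recycle}, and a union bound over the $L$ rounds.
\end{IEEEproof}

\begin{lem}\label{lem:local}
Fix $j\in\{0,1\}$ and a positive integer $k$. There is an open ball $O\subset\cP$ centered at $\pi$, and there are frames of a common length indexed by $p\in O$, each using at most $s+1/k$ private samples per slot, such that:

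(a) For all $z\in\cP$, the conditional distribution on every slot has $G=0$ if $j=0$, and $G\leq C\norm{z-p}^3$ if $j=1$.

(b) For all $z,p\in O$, the average expected utility vector $u$ of frame $p$ under $z$ satisfies $\phi(u)\geq\phi_j(z)-1/k$.
\end{lem}

\begin{IEEEproof}
Let $\mu$ attain $\phi_j(\pi)$. For small $\epsilon$, apply Lemma \ref{lem:rules} with $r=1+s+\epsilon$. Then apply Lemma \ref{lem:frame} to the resulting rule, which is $x^\pi$ if $j=1$. The frame has some length $T$ and uses at most $s+2\epsilon$ samples per slot. Its average expected utility under $\pi$ is within $O(\epsilon)$ of $u(\mu)$, with a constant depending only on the game. This utility is continuous in the event distribution, and $\phi_j$ is upper semicontinuous. For $j=0$, use this frame for all $p$, and take $\epsilon$ and then $O$ small.

For $j=1$, let $b=\epsilon/T$. By continuity, $x^p\geq(1-b)x^\pi$ for $p$ near $\pi$. So $x^p=(1-b)x^\pi+b\tilde x^p$ for some rule $\tilde x^p$. Frame $p$ runs the frame above, except that on each active slot it privately switches to $\tilde x^p$ with probability $b$. After the slot it announces whether it switched. If so, all remaining slots are safe. Given that no switch has occurred, the kits are distributed as before. So each active slot has conditional distribution $\nu^p(z)$, and \eqref{eq:cubic} gives (a). Under every $z$, frame $p$ agrees with the original frame with probability at least $1-\epsilon$. Thus (b) follows as before.
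\end{IEEEproof}

\subsection{The algorithm}\label{sec:alg}

Take $j=0$ for Theorem \ref{thm:main}(a) and $j=1$ for Theorem \ref{thm:main}(b). For each $k\geq1$, apply Lemma \ref{lem:local} at every point of the compact set $\cP_k=\{z\in\cP:\min_\omega z_\omega\geq1/(k+|\Omega|)\}$. Select finitely many of the resulting balls whose \emph{cores}, the concentric balls of half the radius, cover $\cP_k$. These form \emph{stage $k$}. Let $b_k$ be the smallest core radius and $C_k$ the largest constant from Lemma \ref{lem:local}(a) in this stage. Let $L_k$ be the longest frame length in stages $1,\ldots,k$.

Let $p(t)$ be the empirical distribution of $\omega(0),\ldots,\omega(t-1)$. Choose $t_1<t_2<\cdots$ so that for all $z\in\cP$,
\begin{equation}\label{eq:times}
t_k\geq kL_k,\qquad Pr_z\Big[\sup_{t\geq t_k}\norm{p(t)-z}\geq b_k\Big]\leq2^{-k},\qquad C_kL_k\sum_{t\geq t_k}\E_z\norm{p(t)-z}^3\leq\delta2^{-k}.
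\end{equation}
The last condition is needed only for $j=1$. Such times exist by Hoeffding's inequality, which also gives $\E_z\norm{p(t)-z}^3\leq Ct^{-3/2}$ uniformly in $z$.

The manager uses $x^0$ before slot $t_1$. On any slot $t\in[t_k,t_{k+1})$ with no frame in progress, it acts as follows:
\begin{itemize}
\item If $p(t)$ lies in a core of stage $k$, it starts the frame with index $p(t)$ from the first such ball.
\item Otherwise, it uses $x^0$ on this slot.
\end{itemize}
A slot outside all frames is counted as a frame of length one.

\subsection{Performance analysis}

\begin{IEEEproof}[Proof of achievability in Theorem \ref{thm:main}(a) and (b)]
\emph{Samples.} By the first condition in \eqref{eq:times}, the frames started by slot $t$ have total length $t+o(t)$. Those in stage $k$ or later use at most $s+1/k$ samples per slot, and earlier ones use a bounded number. These bounds are deterministic, so the manager has rate $s$.

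\emph{Gain.} A frame uses only new events and samples. So Lemma \ref{lem:local}(a) holds even after conditioning on everything that preceded the frame. For $j=0$ this gives $\Gain(T)=0$. For $j=1$, a stage $k$ frame started on slot $t$ contributes at most $C_kL_k\norm{z-p(t)}^3$. At most one frame starts on each slot, so \eqref{eq:times} gives $\Gain(T)\leq\sum_k\delta2^{-k}=\delta$.

\emph{Fairness.} Now let $\pi$ be the actual distribution. With probability $1$, $p(t)\to\pi$. By the Borel--Cantelli lemma, for all large $k$ and all $t\geq t_k$ one then has $p(t)\in\cP_k$ and $\norm{p(t)-\pi}<b_k$. The ball used on such a slot contains both $p(t)$ and $\pi$. So the conditional mean utility vector of the frame, given its past, has fairness at least $\phi_j(\pi)-1/k$.

Let $w(T)$ be the average of these conditional means over the frames started before $T$, weighted by length. Concavity gives $\liminf_T\phi(w(T))\geq\phi_j(\pi)$ with probability $1$. The last frame has length $o(T)$, so $\overline u(T)=\E[w(T)]+o(1)$. Jensen's inequality, Fatou's lemma, and uniform continuity of $\phi$ give $\Phi(\pi)\geq\phi_j(\pi)$.
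\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(c)]
Use $x^0$ on slot $0$. On slot $t\geq1$, choose a maximizer $p(t)\otimes x_t$ of $\phi(u(\cdot))$ over $\cK(p(t))$, and suggest actions according to $x_t$. Given the whole past, the conditional distribution is $z\otimes x_t$, and $G(z\otimes x_t)\leq C\norm{z-p(t)}$. The expectations add to $O(\sqrt{T})$, uniformly in $z$.

Let $\mu^*$ attain $\phi^*(\pi)$, and let $a_t=\min_\omega p_\omega(t)/\pi_\omega$. Under $\pi$, $a_t\to1$ with probability $1$. The point $a_t\mu^*+\sigma(p(t)-a_t\pi)$ lies in $\cK(p(t))$ and tends to $\mu^*$. Hence $\liminf_t\phi(u(\pi\otimes x_t))\geq\phi^*(\pi)$ with probability $1$. Averaging as in the previous proof gives the result.
\end{IEEEproof}

\subsection{Discussion}

In \cite{neely}, each player decides once whether to participate. The managers above also protect against such players, and against players who see only part of the signal. The converse statements are proved for players who see the whole signal and decide slot by slot. For correlated equilibria the timing makes no difference, because a deviating player is always free to follow her suggestion.

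The frames can be very long, and their design requires the generators of $\cK$. So Theorem \ref{thm:main} describes what is possible. It does not preserve the simplicity or the polynomial convergence time of the drift-plus-penalty algorithm.

\section{Removing the private samples in a special case}

Let $W^0(y|\omega)=\sum_\alpha x^0(\alpha|\omega)W(y|\omega,\alpha)$. Join two events by an edge if some signal has positive $W^0$-probability under both. This graph is connected if the signals have full support, or if every slot goes unrecorded with positive probability.

\begin{thm}\label{thm:free}
Suppose the graph is connected for some safe policy $x^0$, and let $s=0$. Then the managers in Theorem \ref{thm:main}(a) and (b) can be chosen to use no private samples.
\end{thm}

\begin{IEEEproof}
Fix a spanning tree. For each edge $e$, fix a signal $y_e$ that is possible at both of its endpoints. Let $w>0$ be the smallest of the corresponding probabilities. A \emph{trial} consists of one safe slot for each edge. The slot for $e$ is accepted only if its signal is $y_e$ and its event $\omega$ is an endpoint of $e$, and then with probability $w/W^0(y_e|\omega)$. In that case $e$ is directed toward $\omega$. The trial succeeds if all slots are accepted and all edges point toward a single root, which is its output.

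When all edges point toward a root, the root has in-degree equal to its degree, and every other vertex has in-degree one less than its degree. So under $z$, the probability of success with output $\omega$ is
\[ z_\omega\cdot w^{|\Omega|-1}\prod_{\omega'}z_{\omega'}^{\deg(\omega')-1}. \]
The signals of a successful trial are always the same. Hence, given all signals and the announced list of successful trials, the outputs are independent with distribution $z$. They can serve as private samples.

In the proof of Lemma \ref{lem:local} with $s=0$, the frame needs at most $2\epsilon T$ samples, and $T$ can be arbitrarily large. Let $a>0$ be the success probability of a trial under the design point $\pi$. Begin the frame with $\lceil4\epsilon T/a\rceil$ trials. If too few succeed, make all remaining slots safe. Under $\pi$ this is unlikely for large $T$. The trials take a fraction $O(\epsilon/a)$ of the frame, and $a$ does not depend on $\epsilon$. So Lemma \ref{lem:local} holds without private samples, and the rest of the proof is unchanged.
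\end{IEEEproof}

\section{Conclusions}

This paper asked when a manager that must learn the event probabilities can withstand players who know its algorithm. For finite games with i.i.d.\ events and public signals, two ratios compare the information an equilibrium reveals with the information the manager receives. The global ratio decides whether an exact equilibrium can be maintained. The local ratio decides whether the total gain can be bounded or must grow like $\sqrt{T}$. Three problems are left open. They are the best convergence time of an exact manager, games in which players see different private signals, and managers with no private samples when the graph of Theorem \ref{thm:free} is disconnected.

\section*{Appendix A --- Proof of Lemma \ref{lem:basic}}

\begin{IEEEproof}[Proof of (a)]
Suppose $R_0(\mu)<r<\infty$. Take a forced pair with $f\cdot W\mu=0$, and take $h$ from \eqref{eq:h}. For small $\epsilon>0$ there is $\nu\in\cK(\pi+\epsilon h)$ with $D(W\mu\|W\nu)\leq rD(\pi\|\pi+\epsilon h)$. It satisfies $f\cdot(W\nu-W\mu)=\epsilon\lambda\cdot h$. Apply \eqref{eq:quad}, divide by $\epsilon^2$, and let $\epsilon\to0$. This gives $\frac12r\norm{h}_\pi^2\geq\lambda\cdot h-\frac12\Var_{W\mu}(f)$, which is \eqref{eq:R1}. Hence $R_1\leq R_0$.

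Data processing gives $R_0(\sigma(\pi))\leq1$, so the feasible sets are nonempty. For fixed $z$, the function $\min_{\nu\in\cK(z)}D(W\mu\|W\nu)$ is lower semicontinuous in $\mu$, because $\cK(z)$ is compact. The function $D(\pi\|z)$ is continuous in $\pi$, and both sides of \eqref{eq:R1} are continuous. So the conditions $\mu\in\cK(\pi)$ and $R_j(\mu)\leq1+s$ are preserved under limits of $(\pi,\mu)$ whose first component stays in $\cP$. Compactness gives existence of the maxima and upper semicontinuity.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
The first claim follows from convexity of $\cK(z)$ and joint convexity of $D$. The second holds because the variance under a mixture is at least $1-a$ times the variance under a component of weight $1-a$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (c)]
Let $q=W\mu$ and $E=\operatorname{span}\cK$. The marginal map sends $E$ onto $\mathbb{R}^\Omega$, because $\sigma(p)\in\cK$ for all $p\geq0$. Let $Mh$ minimize $\norm{Wv}_q^2$ over $v\in E$ with $v^\Omega=h$. The minimizer of least Euclidean norm is linear in $h$.

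Fix a zero-sum $h$. Let $f=(WMh)/q$ on the support of $q$, and $f=0$ elsewhere. Optimality gives $f\cdot Wv=0$ for all $v\in E$ with $v^\Omega=0$. So $f\cdot Wv$ is a linear function of $v^\Omega$ on $E$, and $(f,\lambda)$ is a forced pair for some $\lambda$. Let $I=\norm{WMh}_q^2=q\cdot f^2$. The Cauchy--Schwarz inequality and \eqref{eq:R1} give
\[ I=f\cdot WMh=\lambda\cdot h\leq\sqrt{\Var_\pi(\lambda)}\,\norm{h}_\pi\leq\sqrt{R_1(\mu)I}\,\norm{h}_\pi. \]
Hence $I\leq R_1(\mu)\norm{h}_\pi^2$.
\end{IEEEproof}

\section*{Appendix B --- Proof of Lemma \ref{lem:recycle}}

Let $S\in\mathbb{Z}^\ell$ be the total count vector of the inputs, and let $B$ be that of $n$ independent kits. Let $P_S,P_B$ be their mass functions under $\pi$, and $\overline S,\overline B$ their means. Fix $\epsilon\in(0,1)$. The main step is to find, for all large $n$, a finitely supported $\gamma\geq0$ on $\mathbb{Z}^\ell$ with
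\begin{equation}\label{eq:deconv}
\sum_v\gamma(v)\geq(1-\epsilon)^2,\qquad\sum_v\gamma(v)P_B(x-v)\leq P_S(x)\quad\mbox{for all $x\in\mathbb{Z}^\ell$}.
\end{equation}

\emph{The map.} Assume \eqref{eq:deconv}. On seeing $S=x$, return the label $v$ with probability $\gamma(v)P_B(x-v)/P_S(x)$, and fail with the remaining probability. Then draw $\zeta^1,\ldots,\zeta^n$ from the distribution of $n$ independent kits conditioned on $B=x-v$. This conditional distribution does not depend on $z$. Under $z=\pi^\theta$, the probability that $S=x$ is proportional to $P_S(x)e^{\theta\cdot x}$. So the probability of label $v$ and output count $b$ is proportional to
\[ \gamma(v)e^{\theta\cdot v}\cdot P_B(b)e^{\theta\cdot b}. \]
Given $v$, the output count thus has the distribution of $B$ under $z$, and the outputs are independent kits. Under $\pi$, the success probability is $\sum_v\gamma(v)$. Letting $\epsilon$ decrease slowly with $n$ proves the lemma. It remains to prove \eqref{eq:deconv}.

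\emph{A local limit theorem.} Let $X$ be $S$ or $B$. Let $g$ be the centered Gaussian density whose covariance is that of $X/\sqrt{n}$ under $\pi^\theta$. Uniformly over $x\in\mathbb{Z}^\ell$ and over $\theta$ in any bounded set,
\begin{equation}\label{eq:llt}
n^{\ell/2}Pr_{\pi^\theta}[X=x]=g\big((x-\E_{\pi^\theta}X)/\sqrt n\big)+o(1),
\end{equation}
and the covariance has eigenvalues in $[c,C]$. This is the lattice local limit theorem \cite{rao}. Its proof by Fourier inversion is uniform here for two reasons. First, $X$ is a sum of $O(n)$ independent and uniformly bounded vectors. Second, it contains at least $cn$ independent samples, so its characteristic function has modulus at most $e^{-cn\norm{w}^2}$ at each point $w$ of the period cell centered at the origin.

\emph{Choice of $\gamma$.} Let $\Sigma_S$ and $\Sigma_B$ be the limiting covariances of $S/\sqrt n$ and $B/\sqrt n$ under $\pi$, with Gaussian densities $g_S$ and $g_B$. Letting $\theta\to0$ in \eqref{eq:dominate} shows that $\Sigma_S-\Sigma_B$ is positive definite. Let $V$ be a centered Gaussian vector with this covariance. Choose $A\geq1$ with $Pr[\norm V\leq A]\geq1-\epsilon$. Let $\gamma_0(v)$ be the probability that $\norm V\leq A$ and that $v$ is the lattice point nearest to $\overline S-\overline B+\sqrt nV$. Set $\gamma=(1-\epsilon)\gamma_0$. For large $n$, every $v$ in its support satisfies
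\begin{equation}\label{eq:shift}
\norm{v-\overline S+\overline B}\leq2A\sqrt n.
\end{equation}

\emph{A bounded tilt.} Fix an $x$ at which the second sum in \eqref{eq:deconv} is positive, and let $u=x-\overline S$. Let $\Lambda_S=\sum_j\lceil a_jn\rceil\Lambda_{\xi_j}$, so that $\Lambda_S\geq(1+\eta)n\Lambda_\zeta$. Every value of the kit satisfies $\theta\cdot(\kappa(\zeta)-\E_\pi\kappa(\zeta))\leq\Lambda_\zeta(\theta)+C$. Since $x=v+b$ with $\gamma(v)>0$ and $P_B(b)>0$, it follows that
\[ \Lambda_S(\theta)-\theta\cdot u\geq\eta n\Lambda_\zeta(\theta)-Cn-2A\sqrt n\norm\theta. \]
A kit contains an independent sample, so $\Lambda_\zeta\geq\Lambda$. By \eqref{eq:growth}, the right side is positive on a sphere of fixed radius for all large $n$. The left side is convex and vanishes at $0$, so it has a minimizer inside that sphere. From now on $\theta$ is this minimizer. Under $\pi^\theta$, the mean of $S$ is $x$.

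\emph{Points far from the mean.} Tilt both $S$ and $B$ by this $\theta$. Equations \eqref{eq:llt} and \eqref{eq:shift} give
\begin{align*}
P_S(x)&\geq cn^{-\ell/2}\exp\big(\Lambda_S(\theta)-\theta\cdot u\big),\\
P_B(x-v)&\leq Cn^{-\ell/2}\exp\big(n\Lambda_\zeta(\theta)-\theta\cdot u+2A\sqrt n\norm\theta\big)
\end{align*}
for all $v$ in the support of $\gamma$. Since $\theta$ is bounded, \eqref{eq:growth} gives
\[ \frac{P_B(x-v)}{P_S(x)}\leq C\exp\big(-cn\norm\theta^2+2A\sqrt n\norm\theta\big). \]
This is at most $1$ when $\sqrt n\norm\theta\geq A'$, for a constant $A'$ independent of $n$ and $x$. So \eqref{eq:deconv} holds at such $x$.

\emph{Points near the mean.} Otherwise $\norm u=\norm{\nabla\Lambda_S(\theta)}\leq Cn\norm\theta\leq CA'\sqrt n$. Apply \eqref{eq:llt} without a tilt. Uniformly over these $x$,
\[ n^{\ell/2}\sum_v\gamma_0(v)P_B(x-v)\leq\E\big[g_B(u/\sqrt n-V)\big]+o(1)=g_S(u/\sqrt n)+o(1), \]
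while $n^{\ell/2}P_S(x)=g_S(u/\sqrt n)+o(1)$. The density $g_S$ is bounded away from zero on this range. So the factor $1-\epsilon$ in $\gamma$ gives \eqref{eq:deconv} for large $n$. This completes the proof.

\end{document}
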